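# On Weak Bounds and Square-Root Complexity in Anstreicher's Monotonic Projective Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Anstreicher's projective algorithm can take its lower bounds from a spherical relaxation, a hemispherical relaxation, or duality. Todd showed that the duality bounds are always the strongest. We show that the weaker bounds can make the better algorithm. If only they are used, then on problems in Karmarkar's canonical form the initial gap is reduced by a factor $\varepsilon\le 1/2$ in $O(\sqrt n\ln(1/\varepsilon))$ iterations. This holds for any steps that lower the potential function by a fixed amount, including exact linesearch. The result extends to cones with a logarithmically homogeneous self-concordant barrier and, after a centering phase, to general fractional objectives. In contrast, we give linear programs on which, with exact linesearch, the duality bounds need $\Omega(n/\ln^3 n)$ iterations to reduce the error by a factor of $n$, while the weaker bounds need $O(\sqrt n\ln n)$.

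## 1. Introduction

Anstreicher [1] extended Karmarkar's algorithm [5] to the problem

$$\text{(FLP)}\qquad \min\{\,v(x)\equiv c^Tx/d^Tx:\ Ax=0,\ e^Tx=n,\ x\ge0\,\}.$$

Here $e$ is the vector of ones, and we assume:

1) $Ae=0$;
2) $d^Tx>0$ for all feasible $x$; and
3) $v$ is not constant on the feasible region.

The optimal value is $z^*$. The case $d=e$ is Karmarkar's canonical form, with unknown optimal value.

The algorithm keeps a bound $z\le z^*$ and reduces the potential function
$$f(x,z)=n\ln (c-zd)^Tx-\sum_j\ln x_j .$$
Each iteration rescales the data so that the current point is $e$. Put $v=v(e)$ and $R=\sqrt{n(n-1)}$, and let $c_q$ and $d_q$ be the projections of $c$ and $d$ onto the null space of $A$. Three functions are available for improving the bound:

$$\begin{aligned}
\theta_1(z)&=\min\{(c-zd)^Tx:\ Ax=0,\ e^Tx=n,\ \|x-e\|\le R\},\\
\theta_1^v(z)&=\min\{(c-zd)^Tx:\ Ax=0,\ e^Tx=n,\ \|x-e\|\le R,\ (c-vd)^Tx\le0\},\\
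\theta_2(z)&=n\min_j\,(c_q-zd_q)_j .
\end{aligned}$$

If any of them is nonnegative at $z$, then $z\le z^*$. Their zeros are the *spherical*, *hemispherical* and *duality* bounds; the last are due to Todd and Burrell [12]. We call the first two minimization problems $P_1(z)$ and $P_1^v(z)$. After updating $z$, the algorithm moves from $e$ toward the solution of $P_1^v(z)$, so that the objective does not increase. The classical analysis gives an iteration bound proportional to $n$, whichever bounds are used.

Todd [11] proved that $\theta_1\le\theta_2$, and that every zero of $\theta_1$ or $\theta_1^v$ is matched or exceeded by a zero of $\theta_2$. Thus the duality bound is the best of the three at any given point. But the bound also determines the next direction, so this comparison does not say which choice solves the problem sooner.

In the next section we prove that the algorithm that uses only $\theta_1$ and $\theta_1^v$ has an iteration bound proportional to $\sqrt n$. We then show that using $\theta_2$ can raise the number of iterations to nearly $n$. The reason for the first result is that most of the necessary decrease in $f$ comes from the updates of the bound. The steps need only remove the excess of $f(\cdot,z)$ over its minimum, and a hemispherical update creates little new excess.

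Square-root bounds go back to Renegar [9], and were obtained for primal-dual potential functions by Todd and Ye [13] and Ye [14]. The results closest to ours all modify the projective algorithm.

- Shaw and Goldfarb [10] use a weakened spherical bound and a fixed steplength.
- Anstreicher [2] allows a linesearch, but adds a constraint that forces strict monotonicity.
- Goldfarb and Shaw [3] treat a class of modified projective methods.

We do not improve the order $\sqrt n$. What is new is that it holds for the bounds of [1] at full strength, with no added constraint, no neighborhood of the central path, and no condition on the step beyond a fixed decrease in potential. Our proof also covers general cones, for which the analysis of Karmarkar's method by Nesterov and Nemirovskii [6] is linear in the barrier parameter. The idea of estimating the excess potential after each update appears in large-step analyses such as Gonzaga's [4]. The length of the primal central path, which enters our sharpest estimate, is studied in [7].

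Our example follows an idea of Powell [8]. He showed that Karmarkar's method, with known optimal value, can take about $n/20$ iterations along the boundary of a polygon. We need a different construction, since the run must start at the analytic center, generate its own bounds, and be monotonic.

## 2. The Results

It costs nothing to work with a general cone. Let $C$ be a closed pointed convex cone with nonempty interior in a finite-dimensional space. Let $F$ be a logarithmically homogeneous self-concordant barrier for $C$ with parameter $\nu\ge2$, and let $\langle\cdot,\cdot\rangle_x$ and $\|\cdot\|_x$ be the inner product and norm defined by $\nabla^2F(x)$. We minimize the nonconstant function $v(x)=c^Tx/d^Tx$ over $C\setminus\{0\}$, where $d^Tx>0$. For (FLP), the space is the null space of $A$, $F(x)=-\sum\ln x_j$ and $\nu=n$.

Write $g_z=c-zd$ and $f(x,z)=\nu\ln g_z^Tx+F(x)$. Both $v$ and $f$ are constant on rays. At an interior point $x$, define $\theta_1(z)$ by minimizing $g_z^Tu$ over the ball

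$$\{u:\ -\nabla F(x)^Tu=\nu,\ \|u-x\|_x\le R\},\qquad R=\sqrt{\nu(\nu-1)},\tag{1}$$

and define $\theta_1^v(z)$ by adding the constraint $g_{v(x)}^Tu\le0$. For (FLP) these are the functions of Section 1.

Iteration $k=0,1,\dots$ starts from an interior point $x^k$ and a bound $z^k$. It has two parts, in which $\delta>0$ is fixed.

**(B)** Either set $z^{k+1}=z^k$, or choose $z^{k+1}$ with $z^k<z^{k+1}\le z$ for some $z$ that has $\theta_1^v(z)\ge0$ at $x^k$. Stop if $v(x^k)-z^{k+1}$ is at most the prescribed tolerance.

**(S)** Choose any interior point $x^{k+1}$ with $f(x^{k+1},z^{k+1})\le f(x^k,z^{k+1})-\delta$.

Since $\theta_1\le\theta_1^v$, rule (B) allows both spherical and hemispherical bounds. We check below that Anstreicher's algorithm, restricted to these bounds, obeys (B) and (S) with $\delta=1-\ln2$.

For $z<z^*$, let $y(z)$ be the unique minimizer of $g_z^Tx+F(x)$. These points form the central path, and $y(z)$ also minimizes $f(\cdot,z)$. Define the *central gap* and the *excess* by
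$$\gamma(z)=v(y(z))-z,\qquad \Psi(x,z)=f(x,z)-f(y(z),z)\ge0 .$$
Let $\sigma(z)$ be the norm of the component of $y'(z)$ orthogonal to $y(z)$, using the inner product at $y(z)$. Then $\int\sigma$ is the length of the central path, viewed as a path of rays.

**Theorem 1.** Let $z^0<z^*$, and let the tolerance be $\tau>0$. Any algorithm obeying (B) and (S) stops after at most
$$1+\frac{\Psi(x^0,z^0)+J+1}{\delta}$$
steps, where $J$ is the smaller of
$$3\sqrt\nu\,\max\Big\{0,\ \ln\frac{2\gamma(z^0)}{\tau}\Big\}+18\ln\nu\qquad\text{and}\qquad 3\int_{\{z\ge z^0:\ \gamma(z)\ge\tau/\nu\}}\sigma(z)\,dz .$$

**Corollary 1.** Suppose $d=-\nabla F(x^0)$; for (FLP), take $d=x^0=e$. Let $z^0$ be the spherical bound at $x^0$, and let $\Delta=v(x^0)-z^0$. For $0<\varepsilon<1$, any algorithm obeying (B) and (S) reduces the gap to $\varepsilon\Delta$ in at most
$$1+\frac{3\sqrt\nu\ln(4/\varepsilon)+18\ln\nu+2}{\delta}$$
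steps. For (FLP) with exact linesearch, even $n\ge4$ and $\varepsilon\le1/n$, the order $\sqrt n\ln(1/\varepsilon)$ is attained.

**Corollary 2.** Let $d$, the interior point $x^0$ and the bound $z^0<z^*$ be arbitrary. Let $\chi$ be the ratio of the largest to the smallest value of $g_{z^0}^Tx/(-\nabla F(x^0)^Tx)$ on $C\setminus\{0\}$. Two successive runs of the algorithm with spherical or hemispherical bounds, the first on an auxiliary objective, reach the tolerance $\tau$ in
$$O\big(\sqrt\nu\,\ln[\nu\chi(1+(z^*-z^0)/\tau)]\big)$$
steps.

**Theorem 2.** For infinitely many $n$ there is a problem (FLP), with $d=e$ and a two-dimensional feasible region, that has the following properties. Start Anstreicher's algorithm at $e$ with the spherical bound, and use exact linesearch on $f$. Let $\tau=(v(e)-z^*)/n$.

(a) If the bound is raised to the largest zero of $\theta_2$ whenever possible, then $\Omega(n/\ln^3n)$ iterations are needed to obtain $v(x^k)-z^*\le\tau$.

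(b) If only spherical or hemispherical bounds are used, then $O(\sqrt n\ln n)$ iterations suffice to obtain $v(x^k)-z^{k+1}\le\tau$.

The proofs use the following standard facts [6, Chapter 2], where $x$ is any interior point.

- (i) $\nabla^2F(x)x=-\nabla F(x)$ and $\|x\|_x^2=\nu$.
- (ii) $C$ is contained in $Q(x)\equiv\{u:\ -\nabla F(x)^Tu\ge\|u\|_x\}$.
- (iii) If $r=\|h\|_x<1$, then $x+h$ is interior and $F(x+h)\le F(x)+\nabla F(x)^Th-r-\ln(1-r)$.
- (iv) For $h\neq0$, the function $t\mapsto1/\|h\|_{x+th}$ is Lipschitz with constant 1.
- (v) If $g^Tx+F(x)$ has Newton decrement $\lambda<1$ at $x$, then its value there exceeds its minimum by at most $-\lambda-\ln(1-\lambda)$.

By (i), the ball (1) is a cross-section of the cone $Q(x)$. By (ii), $\theta_1^v(z)\ge0$ implies $z\le z^*$, so rule (B) produces valid bounds.

We first verify the claim about Anstreicher's algorithm. If $\theta_1^v$ is positive at the current bound, the algorithm raises the bound to a zero of $\theta_1^v$, possibly after an update by $\theta_1$. Such a zero exists because $\theta_1^v(v(x))\le0$. After the update, therefore, the solution $\bar x$ of $P_1^v(z)$ lies in $Q(x)$ and has $g_z^T\bar x\le0$. Put $h=\bar x/(2\|\bar x\|_x)$. Then (iii) gives
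$$f(x+h,z)-f(x,z)\le F(x+h)-F(x)\le-\tfrac12-\tfrac12+\ln2 .$$
The point $x+h$ is a positive multiple of a point on the segment from $x$ to $\bar x$. So this fixed step satisfies (S), and so does exact linesearch, unless it ends at an optimal solution. The same argument applies to the nonmonotonic variant that uses only $P_1(z)$.

Next we collect some properties of the central path. From $\nabla F(y)=-g_z$ we obtain $g_z^Ty=\nu$ and $\nabla^2F(y)y'=d$. Let $\pi(z)=d^Ty(z)=\nu/\gamma(z)$. Then $\pi'=\|y'\|_y^2>0$, so $\gamma$ is strictly decreasing. Also $\pi=\langle y',y\rangle_y\le\sqrt{\nu\pi'}$. Hence

$$\sigma\le\sqrt{\pi'}\le\sqrt\nu\;\pi'/\pi .\tag{2}$$

Let $x^*$ be optimal. By (iii), $y-x^*/\|x^*\|_y\in C$. With (ii), this gives $d^Tx^*\le\|x^*\|_y\,\pi\le(g_z^Tx^*)\,\pi$. Therefore

$$z^*-z\le\gamma(z)\le\nu(z^*-z).\tag{3}$$

Finally, since $y(z)$ minimizes $f(\cdot,z)$,

$$\frac{\partial\Psi}{\partial z}(x,z)=\pi(z)-\frac{\nu}{v(x)-z}.\tag{4}$$

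The difficulty in Theorem 1 is that a spherical bound makes the Newton decrement of the barrier on the slice $g_z^Tu=g_z^Tx$ exactly 1. There the usual estimates, such as (v), become infinite, and the excess may be very large. The next lemma shows that the distance to the minimizer stays bounded if it is measured in the norm *at the minimizer*.

**Lemma 1.** Let $x$ and $y$ be interior points and $h=y-x$. If $\nabla F(y)^Th=0$ and $-\nabla F(x)^Th\le\|h\|_x$, then $\|h\|_y\le3$.

*Proof.* Assume $h\ne0$. Let $\rho(t)=1/\|h\|_{x+th}$, $p=\rho(0)$ and $q=\rho(1)$. The hypotheses give
$$\int_0^1\rho(t)^{-2}\,dt=\big(\nabla F(y)-\nabla F(x)\big)^Th\le\frac1p .$$
By (iv), $\rho(t)\le\min\{p+t,\ q+1-t\}$. These two lines meet at a point of $[0,1]$, at height $(p+q+1)/2$. So the integral is at least
$$\frac1p+\frac1q-\frac4{p+q+1}.$$
It follows that $p+q+1\le4q$, and hence $q\ge1/3$. ∎

**Lemma 2.** If $\theta_1^v(z)\ge0$ at $x$, then $\dfrac{\partial\Psi}{\partial z}(x,\zeta)\le3\sigma(\zeta)$ for every $\zeta<z$.

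*Proof.* Scale $x$ so that $g_\zeta^Tx=\nu$, and put $y=y(\zeta)$ and $h=y-x$. Then $g_\zeta^Th=0$, and by (4) the derivative equals $d^Th$. We may assume that $d^Th>0$.

Since $z$ and $v(x)$ both exceed $\zeta$, we have $g_z^Th<0$ and $g_{v(x)}^Th<0$. If $h$ were in $Q(x)$, a positive multiple of $h$ would be feasible in $P_1^v(z)$ with negative objective value. Hence $-\nabla F(x)^Th<\|h\|_x$.

Also $\nabla F(y)^Th=-g_\zeta^Th=0$, so Lemma 1 gives $\|h\|_y\le3$. By (i), the same equation says that $\langle y,h\rangle_y=0$. Therefore $d^Th=\langle y',h\rangle_y\le3\sigma(\zeta)$. ∎

**Proof of Theorem 1.** Suppose the algorithm does not stop in iterations $0,\dots,K$. It suffices to show that $\delta K\le\Psi(x^0,z^0)+J+1$.

For $z^k\le\zeta<z^{k+1}$, write $\phi(\zeta)=\frac{\partial\Psi}{\partial z}(x^k,\zeta)$. An update of the bound changes the excess by the integral of $\phi$, and a step lowers it by at least $\delta$. Thus, whenever $z^k\le z\le z^{k+1}$ and $z<z^*$,

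$$\Psi(x^k,z)+\delta k\le\Psi(x^0,z^0)+\int_{z^0}^z\phi(\zeta)\,d\zeta .\tag{5}$$

By Lemma 2 and (2),

$$\phi\le3\sigma\le3\sqrt{\pi'}\le3\sqrt\nu\,(\ln\pi)'.\tag{6}$$

Let $\bar z$ be the smallest $z\ge z^0$ with $\gamma(z)\le\tau/\nu$. By (3), it exists and $\bar z<z^*$. We claim that the integral in (5) is at most $J$ for $z\le\min\{\bar z,z^{K+1}\}$.

The second expression for $J$ comes directly from (6). For the first, (6) shows that the range where $\gamma\ge\tau/2$ contributes at most $3\sqrt\nu\max\{0,\ln(2\gamma(z^0)/\tau)\}$. On the range where $\gamma<\tau/2$, we use the fact that the algorithm has not stopped, so that $v(x^k)-\zeta>\tau$. Then (4) gives $\phi\ge\pi/2$, and (6) gives $\phi\,\pi/2\le\phi^2\le9\pi'$. So $\phi\le18(\ln\pi)'$ on this range, which contributes at most $18\ln\nu$. This proves the claim. There are now two cases.

*Case 1. $z^{K+1}\le\bar z$.* Apply (5) with $k=K$ and $z=z^{K+1}$, and use $\Psi\ge0$.

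*Case 2. $z^{K+1}>\bar z$.* Let $j$ be the first index with $z^{j+1}>\bar z$. By (5),
$$\Psi(x^j,\bar z)+\delta j\le\Psi(x^0,z^0)+J .$$
Raising the bound lowers $f$, so
$$f(x^K,z^{K+1})\le f(x^j,\bar z)-\delta(K-j).$$
Moreover, by (3) and the choice of $\bar z$,
$$f(x^K,\bar z)-f(x^K,z^{K+1})=\nu\ln\Big(1+\frac{z^{K+1}-\bar z}{v(x^K)-z^{K+1}}\Big)\le\frac{\nu(z^*-\bar z)}{\tau}\le1 .$$
Adding these three inequalities yields
$$0\le\Psi(x^K,\bar z)\le\Psi(x^0,z^0)+J+1-\delta K. \qquad ∎$$

**Proof of Corollary 1.** Let $v=v(x^0)$, and let $\omega$ be the dual norm of $c-vd$ at $x^0$. Then $\theta_1(z)=\nu(v-z)-R\omega$, so $\Delta=R\omega/\nu$.

Take any $z\le v-2\Delta$ and put $g=g_z/(v-z)$, so that $g^Tx^0=\nu$. The Newton decrement of $g^Tx+F(x)$ at $x^0$ is
$$\frac{\omega}{v-z}\le\frac{\nu}{2R}\le\frac1{\sqrt2}.$$
The amount by which this function exceeds its minimum at $x^0$ is $\Psi(x^0,z)$, so (v) gives $\Psi(x^0,z)\le1$. Next, $x^0$ minimizes $\nu\ln d^Tx+F(x)$, and $f(x,z)$ is this function plus $\nu\ln(v(x)-z)$. Hence $v(y(z))\le v$. We have shown that

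$$\Psi(x^0,z)\le1\quad\text{and}\quad\gamma(z)\le v-z\qquad\text{for all }z\le v-2\Delta .\tag{7}$$

We may regard the run as starting from the bound $v-2\Delta$, since (B) permits the first update from there to $z^1$. Theorem 1 now gives the upper bound.

For later use, note that if $z^*\ge0$, then $c$ is nonnegative on the unit ball of $\|\cdot\|_{x^0}$ about $x^0$, by (iii). In that case $\omega\le\nu v$, and

$$\Delta\le\nu\,v(x^0).\tag{8}$$

To see that the order is attained, take $A=0$ and $d=e$, and let $c$ be the indicator vector of the first $n/2$ coordinates. By symmetry, each iterate is constant on each half of the coordinates. At an iterate with value $v$, the scaled vector $g_z$ has entries proportional to $v(1-z)$ and $-z(1-v)$. Let $\varrho$ be the second divided by the first. The updated spherical or hemispherical bound makes
$$\varrho=\varrho_0\equiv\frac{\sqrt{n-1}-1}{\sqrt{n-1}+1},$$
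and the exact linesearch then makes $\varrho=1$. So $-z^{k+1}/(1-z^{k+1})=\varrho_0^{\,k+1}$, and the gap after $k$ steps is at least $\varrho_0^{\,k+1}$. Here $\Delta=\sqrt{n-1}/2$, so $\varepsilon\Delta\le\sqrt\varepsilon/2$ when $\varepsilon\le1/n$. The claim follows. ∎

**Proof of Corollary 2.** Let $\hat v(x)=g_{z^0}^Tx/(-\nabla F(x^0)^Tx)$, whose minimum is positive. If $\hat v$ is constant, then $\Psi(x^0,z^0)=0$ and the first run is unnecessary.

Otherwise, apply the algorithm to $\hat v$, starting from the bound $-2\nu\hat v(x^0)$. Never raise the bound above 0, and stop when it reaches 0. By (7) and (8), the initial excess is at most 1 and the initial central gap is at most $(2\nu+1)\hat v(x^0)$. By (3), the central gap at 0 is at least $\min\hat v$. So (5) and (6) show that the final excess plus $\delta$ times the number of steps is at most
$$1+3\sqrt\nu\ln\big((2\nu+1)\chi\big).$$

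The potential function for $\hat v$ with bound 0 is exactly $f(\cdot,z^0)$. The same estimate therefore bounds $\Psi(x,z^0)$ at the final point $x$. Now apply Theorem 1 from $(x,z^0)$, using (3) to bound $\gamma(z^0)$. ∎

**Proof of Theorem 2.** Let $N$ be large, and put $\mu=\lceil\ln^2N\rceil$, $m=\mu N$ and $n=m+N+1$. Asymptotic notation refers to $N\to\infty$, uniformly in all indices.

*The problem.* For $P=(\xi,\eta,t)\in\mathbb R^3$, define the linear forms
$$\ell_i(P)=\eta-2i\xi+i^2t,\qquad i=0,\dots,N .$$
The constraints are $\ell_i\ge0$, together with $m$ copies of $t\ge0$. In the plane $t=1$ they describe a polygon circumscribed about a parabola.

Let $P_0=(-N,1/\mu,1)$ and $\lambda_i=\ell_i(P_0)$. Then $\lambda_0=1/\mu$, and $2iN\le\lambda_i\le4iN$ for $i\ge1$. The variables of (FLP) are the ratios $\ell_i/\lambda_i$ and the $m$ copies of $t$. We choose $A$ so that its null space is the image of $\mathbb R^3$ under this map. Thus $P_0$ corresponds to $e$.

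Take $d=e$. Let $c$ have entry $i/\lambda_i$ for the variable $\ell_i/\lambda_i$, and zero for the copies of $t$. As forms on $\mathbb R^3$,
$$d=mt+\sum_i\ell_i/\lambda_i,\qquad c=\sum_iw_i\ell_i,\qquad w_i=i/\lambda_i^2 .$$
Put $W=\sum w_i$, $\iota=\sum iw_i/W$ and $M=\sum i^2w_i/W$. Since $w_i=\Theta(1/(iN^2))$ for $i\ge1$,
$$\iota=\Theta(N/\ln N),\qquad M=\Theta(N^2/\ln N),\qquad\iota^2=o(M),\qquad n\iota/M=\Theta(\mu).$$
Let $T=\lfloor\iota/2\rfloor$.

We normalize all points to have $t=1$. The direction $D_b=(\tfrac12,b,0)$ satisfies $\ell_i(D_b)=b-i$. Consequently

$$c(D_b)=W(b-\iota)<0\quad\text{and}\quad d(D_b)\ge\mu b-\tfrac12>0\qquad\text{for }1\le b<\iota .\tag{9}$$

With bound 0, the potential function is $f=n\ln c-\sum_i\ln\ell_i$, up to a constant. A stationary point of $f$ on a line is its unique minimizer on that line. Indeed, dividing by $c$ maps the line into a line in the plane $c=1$, where $f$ is the strictly convex barrier.

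*Estimates near a vertex.* For $0\le j\le T$, say that $P$ is *near vertex $j$* if $\ell_j(P)$ and $\ell_{j+1}(P)$ are positive and at most $C_0/\mu$. The absolute constant $C_0$ is fixed below. When $t=1$ we have the identity
$$\ell_i=(i-j)(i-j-1)+(i-j)\ell_{j+1}-(i-j-1)\ell_j .$$
It shows that such a point is interior, and that

$$\ell_i(P)=(i-j)(i-j-1)(1+o(1))\quad(i\ne j,j+1),\qquad c(P)=WM(1+o(1)).\tag{10}$$

Hence, for $j\le b\le j+2$, the derivative of $f$ along $D_b$ is

$$f'(P;D_b)=-\kappa-\frac{b-j}{\ell_j}+\frac{j+1-b}{\ell_{j+1}}+O(\ln N),\qquad\kappa=\frac{nW(\iota-b)}{c(P)} .\tag{11}$$

For large $N$ we have $a_1\mu\le\kappa\le a_2\mu$, where $0<a_1\le1\le a_2$ are absolute constants that do not depend on $C_0$. Set
$$B=\frac{16a_2}{a_1^2},\qquad C_0=\frac2{a_1}+3B,\qquad I=\Big[\frac1{2a_2\mu},\ \frac2{a_1\mu}\Big].$$

*The induction.* Let $P_j$ be the $j$th iterate of the algorithm in (a). We prove the following for $0\le j\le T$:

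> We have $\ell_j(P_j)\in I$, and if $j\ge1$ then $P_j$ is near vertex $j-1$. The updated bound at $P_j$ is 0. The search direction is $D_{j+\beta}$ for some $\beta\in[0,B/\mu]$, and $\beta=0$ if $j=0$.

For $j=0$, the vector $c$ is the image of $-D_0$, so it lies in the null space of $A$. Hence $c_q=c$ and $\theta_2(z)=-nz$. The spherical bound is at most 0, since $\theta_1\le\theta_2$. So the updated bound is 0 and the direction is $D_0$. Also $\ell_0(P_0)=1/\mu\in I$.

Now assume the statement for some $j<T$. We determine in turn the next point, the next bound and the next direction.

*The next point.* On the ray $P_j+sD_{j+\beta}$, the form $\ell_j$ increases at rate $\beta$ and $\ell_{j+1}$ decreases at rate $1-\beta$. Consider the interval of $s$ on which $\ell_{j+1}\in I$.

If $j=0$, then $\beta=0$. If $j\ge1$, then $\ell_{j+1}(P_j)=2+o(1)$ by (10), so $1\le s\le3$ on this interval. In either case the corresponding points are near vertex $j$. Since $\ell_j=\ell_j(P_j)+\beta s$, we have $\ell_j\ge\beta s$ and $\ell_j^2\ge4\beta s\,\ell_j(P_j)$. Thus

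$$\ell_j\ge\frac1{2a_2\mu},\qquad\frac\beta{\ell_j}\le1,\qquad\frac\beta{\ell_j^2}\le\frac{a_2\mu}2 .\tag{12}$$

By (11), the derivative of $f$ is at most $-a_1\mu/2+O(\ln N)<0$ at the start of the interval. At the end it is at least $(1-2\beta)a_2\mu-O(\ln N)>0$. So the exact linesearch ends inside the interval. The new point $P=P_{j+1}$ is near vertex $j$, has $\ell_{j+1}(P)\in I$, and satisfies (12).

*The next bound.* After rescaling at $P$, a vector $D\in\mathbb R^3$ corresponds to the vector $q(D)$ whose entries are the ratios $\ell_i(D)/\ell_i(P)$ and $m$ copies of $t(D)$.

Suppose that $\theta_2(z)\ge0$ at $P$ for some $z\ge0$. Then the rescaled $c_q-zd_q$ is a nonnegative vector in the rescaled null space. So it equals $q(u)$ for some $u$ with all $\ell_i(u)\ge0$. Taking its inner product with $q(D_b)$ for $b=3\iota/4$ gives

$$c(D_b)-z\,d(D_b)=\sum_i\frac{\ell_i(u)\,(b-i)}{\ell_i(P)^2}.\tag{13}$$

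The left side is negative by (9).

For the right side, let $U$ be the largest of $\ell_j(u)$, $\ell_{j+1}(u)$ and $\ell_{j+2}(u)$. Since $\ell_i(u)$ is a quadratic polynomial in $i$, interpolation at these three nodes gives $\ell_i(u)=O(U(1+(i-j)^2))$. The terms of (13) with $i\le b$ are nonnegative. Those with $i=j,j+1,j+2$ contribute at least $U(b-j-2)/9=\Omega(U\iota)$, because $\ell_i(P)\le3$ for these $i$. By (10), the terms with $i>b$ have total magnitude $O(U\ln N)$. So the right side of (13) is nonnegative, a contradiction.

Hence $\theta_2(z)<0$ for all $z\ge0$, and the bound stays at 0.

*The next direction.* Let $c_p$ be the projection of the rescaled $c$ onto the part of the rescaled null space that is orthogonal to $e$. This subspace has dimension two. The solution of $P_1(0)$ lies in the direction $-c_p$, and $f'(P;D)$ is a fixed positive multiple of $c_p^Tq(D)$. Since the linesearch was exact, $c_p$ is orthogonal to $q(D_{j+\beta})$.

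For $0\le\beta'\le B/\mu$, let $G(\beta')$ be the inner product of $q(D_{j+\beta})$ and $q(D_{j+1+\beta'})$ after both are projected orthogonally to $e$. With all $\ell_i$ evaluated at $P$,
$$G(\beta')=\sum_i\frac{(j+\beta-i)(j+1+\beta'-i)}{\ell_i^2}-\frac1n\sum_i\frac{j+\beta-i}{\ell_i}\sum_i\frac{j+1+\beta'-i}{\ell_i}.$$
The subtracted term is $O(\mu^2/n)=o(1)$. In the first sum, the terms with $i\ne j,j+1$ are positive, and by (10) their total lies between two positive absolute constants. Therefore
$$G(\beta')=\frac{\beta(1+\beta')}{\ell_j^2}-\frac{(1-\beta)\beta'}{\ell_{j+1}^2}+\Theta(1).$$
In particular $G(0)>0$. By (12) and $\ell_{j+1}\in I$,
$$G(B/\mu)\le a_2\mu-\frac{Ba_1^2\mu}{8}+O(1)=-a_2\mu+O(1)<0 .$$
So $G$ has a zero $\beta'\in(0,B/\mu)$, and $c_p$ is parallel to the projection of $q(D_{j+1+\beta'})$.

By (11), $f'(P;D_{j+1+\beta'})<0$. Thus $c_p\neq0$, and $-c_p$ corresponds to the direction $D_{j+1+\beta'}$. By (9), the objective decreases in this direction, so the solution of $P_1(0)$ also solves $P_1^v(0)$. This completes the induction.

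*The iteration counts.* For $1\le j\le T$, (10) gives
$$c(P_j)=WM(1+o(1)),\qquad d(P_j)=\mu j(j-1)(1+o(1))+O(n).$$
Here we used $\sum_{i\ge1}\ell_i(P_j)/\lambda_i=O(N\ln N)$. Since $\mu T^2=\Theta(N^2)$, it follows that $v(P_j)\ge3v(P_T)$ for $1\le j\le T/2$. By monotonicity the same holds for $j=0$.

Also
$$v(P_0)=\frac{W(1/\mu+2N\iota+M)}{n}=O(WM/n),\qquad v(P_T)=\Theta(WM/N^2).$$
So $v(P_T)/v(P_0)=\Omega(\mu^2/n)$. As $0\le z^*\le v(P_T)$, we obtain
$$v(P_j)-z^*\ge2v(P_T)>v(P_0)/n\ge\tau\qquad\text{for }0\le j\le T/2 .$$
Since $T=\Theta(N/\ln N)=\Theta(n/\ln^3n)$, this proves (a).

For (b), we have $\Delta\le n\,v(P_0)$ by (8), while $\tau\ge v(P_0)/(2n)$. Apply Corollary 1 with $\varepsilon=1/(2n^2)$. ∎

Neither choice of bounds is faster on every problem. In the example used for Corollary 1, the first duality bound is exact and one linesearch finds an optimal solution. The duality bound can also be used safely in the stopping test: Theorem 1 remains valid as long as it is kept out of the potential function.
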